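\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\match}{\textit{Match}}
\newcommand{\Gain}{\textit{Gain}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Greedy Batched Entity Resolution\\ via a Counting Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider entity resolution with an error-free oracle that clusters up to $b$ records per query. Balzotti, Firmani, Gagliardelli, and Simonini showed that, if every entity size is congruent to $1$ modulo $b-1$, then a greedy rule that knows the true entities maximizes the number of discovered matches after every query. We give a short, self-contained proof of this theorem. The comparison with all competing query sequences comes down to one fact: $m$ distinct positive integers add up to at least $1+2+\dots+m$.
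\end{abstract}

\section{Optimal Sequences of Batches}

Entity Resolution (ER) groups the records of a dataset according to the real-world entity they describe. In batched ER, an oracle receives at most $b$ records and reports which of them match, and further matches follow by transitivity. A user may stop paying for queries at any moment, so one would like a single sequence of queries that is best for all budgets at once.

For $b=2$, such a sequence resolves the entities one at a time, from the largest to the smallest~\cite{firmani}. Balzotti et al.~\cite{balzotti} showed that for larger $b$ there may be no such sequence. Their main positive result~\cite[Theorem~II.4]{balzotti} is that a greedy rule produces one whenever all entity sizes are $1$ modulo $b-1$. The rule uses the ground truth, and it underlies the benchmark against which they measure practical algorithms.

Their proof draws on an induction about recursive quotients and rests (their Lemma~II.1), an estimate on perturbed edge weights (Lemma~II.2), and a one-step optimality result (Proposition~1). It then justifies the order of the entities by analogy with the pairwise case, using the quadratic growth of the number of matches. The comparison with sequences that interleave entities, or mix them in one batch, is left implicit.

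We replace all of these steps by a single list of integers. Each greedy query collects the next $b-1$ entries of the list, and no sequence of $t$ queries can discover more matches than the sum of the first $t(b-1)$ entries.

\smallskip
\noindent\textbf{Contributions.}
\begin{itemize}[leftmargin=*, itemsep=0pt, topsep=0pt]
\item A direct counting proof of this upper bound, for all entity sizes. It needs no exchange argument, no convexity inequality, and no result about pairwise ER.
\item A complete proof of~\cite[Theorem~II.4]{balzotti} under its original condition on entity sizes, for every $b\geq2$ and every way of breaking ties.
\end{itemize}

\smallskip
\noindent\textbf{Paper organization.}
Section~\ref{sec:theory} gives the definitions and the proof, and ends with brief proofs of two negative results of~\cite{balzotti}. Earlier work is reviewed in Section~\ref{sec:related}, and Section~\ref{sec:conclusions} contains closing remarks.

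\section{Preliminaries and proofs}\label{sec:theory}

We first recall the model of~\cite{balzotti}. The whole argument then consists of Lemma~\ref{lem:bound}, which bounds an arbitrary sequence, and Theorem~\ref{th:main}, which shows that the greedy sequence meets the bound under the condition on entity sizes.

\subsection{Problem Definition}

A finite set $R$ of records is partitioned into \emph{entities} $e_1,\dots,e_k$ of sizes $n_1\geq\dots\geq n_k\geq1$. Two records \emph{match} if they belong to the same entity. Fix an integer $b\geq2$. A \emph{$b$-batch} is a set of at most $b$ records, and querying it reveals which of its pairs match.

For a sequence $Q$ of $b$-batches, let $\sim_Q$ be the equivalence relation generated by the revealed matches. We call its classes the \emph{clusters} of $Q$. Initially all clusters are singletons, and each cluster always lies inside one entity. An entity is \emph{resolved} when it is a single cluster. The number of discovered matches is
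\begin{equation}
\match_Q=\sum_{C\in R/\sim_Q}\binom{|C|}{2}.
\end{equation}
We write $Q_t$ for the first $t$ batches of $Q$, or for all of $Q$ if it has fewer.

\begin{definition}
A sequence $Q$ of $T$ $b$-batches is \emph{$b$-optimal for $R$} if it resolves every entity and $\match_{Q_t}\geq\match_{Q'_t}$ for all $t\leq T$ and all sequences $Q'$ of $b$-batches.
\end{definition}

\begin{definition}\label{def:greedy}
The graph $\Gain^b_Q$ is the complete graph on the clusters of $Q$. The pair $\{C,D\}$ has weight $\gamma_i|C||D|$ if $C,D\subseteq e_i$, where
\[
\gamma_i=1+\frac{1}{i\binom b2 n_1^2},
\]
and weight $0$ if $C$ and $D$ lie in different entities. A \emph{greedy sequence} repeats the following step until all entities are resolved: choose $b$ clusters that span maximum total weight in the current graph, breaking ties arbitrarily, and query one record from each.
\end{definition}

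The step in Definition~\ref{def:greedy} is written $HSP(\Gain^b_Q,b)$ in~\cite{balzotti}. The hypothesis there is that the \emph{recursive rest} $r^{rec}_b(n_i)$ equals $1$ for every $i$. This number is obtained from $n_i$ by repeatedly replacing $ub+v$, where $u\geq1$ and $0\leq v<b$, with $u+v$, until the value is below $b$. Each replacement subtracts a multiple of $b-1$, and the final value lies in $\{1,\dots,b-1\}$. Hence the hypothesis says exactly that
\begin{equation}\label{eq:sizes}
n_i\equiv1\pmod{b-1}\qquad\text{for all } i.
\end{equation}

\subsection{Maximum Number of Matches}

If an entity grows one record at a time, the added records bring $1,2,3,\dots$ new matches. For two entities of five records each, resolved one after the other, these increments are
\[
1,2,3,4,\ 1,2,3,4.
\]
Suppose that we build instead a cluster of four records in each entity. Each cluster takes three merges and contains $1+2+3$ matches. Give the entries $1,2,3$ to the first cluster and the next three entries $4,1,2$ to the second. Neither cluster receives a repeated value, so each receives a total of at least $1+2+3$. The same accounting works in general.

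\begin{definition}
Let $W$ be the list
\[
W=(\underbrace{1,\dots,n_1-1}_{\text{run }1},\ \underbrace{1,\dots,n_2-1}_{\text{run }2},\ \dots,\ \underbrace{1,\dots,n_k-1}_{\text{run }k}),
\]
and let $S(m)$ be the sum of its first $m$ entries, or of all its entries if there are fewer than $m$.
\end{definition}

\begin{lemma}\label{lem:bound}
For arbitrary entity sizes, every sequence $Q$ of at most $t$ $b$-batches satisfies $\match_Q\leq S(t(b-1))$.
\end{lemma}

\begin{proof}
A query touches at most $b$ clusters, so it lowers the number of clusters by at most $b-1$. Thus
\begin{equation}\label{eq:merges}
\sum_{C\in R/\sim_Q}(|C|-1)=|R|-|R/{\sim_Q}|\leq t(b-1).
\end{equation}
Go through the clusters of $e_1$, then those of $e_2$, and so on, giving each cluster $C$ the next $|C|-1$ entries of $W$.

The clusters of each $e_j$ take at most $n_j-1$ entries in total, so a cluster $C\subseteq e_i$ is served from the first $i$ runs. These runs all have length at least $n_i-1\geq|C|-1$, so equal entries in them are at least $|C|-1$ positions apart. The $|C|-1$ consecutive entries given to $C$ are therefore distinct, and they add up to at least
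\[
1+2+\dots+(|C|-1)=\binom{|C|}{2}.
\]
By~\eqref{eq:merges}, only entries among the first $t(b-1)$ are given out. Summing over the clusters proves the claim.
\end{proof}

\subsection{Optimality of the Greedy Sequence}

\begin{theorem}[{\cite[Theorem~II.4]{balzotti}}]\label{th:main}
Let $b\geq2$, and assume that the entity sizes satisfy~\eqref{eq:sizes}. Then every greedy sequence $Q$ is $b$-optimal for $R$.
\end{theorem}

\begin{proof}
Before a query, let $e_i$ be the first unresolved entity. We maintain the following invariant, which holds initially with $s=1$: the entity $e_i$ contains a cluster $C$ of size $s\equiv1\pmod{b-1}$, and all other clusters in $e_i,\dots,e_k$ are singletons.

Since $n_i-s$ is a positive multiple of $b-1$, there are at least $b-1$ singletons in $e_i$ besides $C$. Since $\gamma_1>\gamma_2>\dots>0$, a pair of clusters weighs at most $s\gamma_i$ if it includes $C$, and at most $\gamma_i$ otherwise. In both cases equality holds exactly when the two clusters lie in $e_i$. Hence every heaviest choice consists of $b$ clusters of $e_i$, and it includes $C$ if $s>1$. If $s=1$, we may take $C$ to be one of the chosen singletons.

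The query therefore adds $b-1$ singletons to $C$ and discovers
\[
s+(s+1)+\dots+(s+b-2)
\]
matches. The invariant persists, with $s+b-1$ in place of $s$, or with $s=1$ in the next unresolved entity if $e_i$ is now resolved.

So $Q$ resolves all the entities in order, and each query collects the next $b-1$ entries of $W$. That is,
\begin{equation}\label{eq:value}
\match_{Q_t}=S(t(b-1))\qquad\text{for every } t.
\end{equation}
By Lemma~\ref{lem:bound}, no sequence does better at any $t$.
\end{proof}

We note that the proof uses only that the coefficients $\gamma_i$ are positive and strictly decreasing. They need not be close to $1$, which is why no perturbation estimate appears.

\subsection{Nonexistence and Hardness}

For completeness, we also prove the two negative results that accompany Theorem~\ref{th:main} in~\cite{balzotti}. Neither is used above. The first is~\cite[Theorem~II.1]{balzotti}, whose original example has seven entities and $b=5$. Two entities and $b=3$ are enough.

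\begin{proposition}
If $R$ consists of two entities of sizes $6$ and $5$, then no sequence is $3$-optimal for $R$.
\end{proposition}

\begin{proof}
Say that a query \emph{serves} an entity if it contains at least two of its records. A $3$-batch serves at most one entity. By Lemma~\ref{lem:bound} applied to a single entity, serving it once yields at most $3$ matches, and serving it twice yields at most $10$.

Three queries can resolve $e_1$ and find $15$ matches. Three queries that do not all serve $e_1$ find at most $13$, as $e_2$ has only $10$ matches. An optimal sequence must thus begin by serving $e_1$ three times. It needs a fourth query, after which it has at most $15+3=18$ matches. But two queries per entity can build two clusters of size $5$, with $20$ matches.
\end{proof}

The second is~\cite[Theorem~II.3]{balzotti}, which concerns the practical setting where the gains are only estimated. Its original proof is already immediate from the hardness of the heaviest subgraph problem, and we merely spell out the standard reduction.

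\begin{proposition}
Given $b$ and arbitrary estimated weights on the pairs of clusters as input, finding a $b$-batch of maximum total weight is NP-hard.
\end{proposition}

\begin{proof}
Given a graph $H$ and an integer $b\geq2$, it is NP-complete to decide whether $H$ has a clique of size $b$~\cite{karp}. Take the vertices of $H$ as singleton clusters, with weight $1$ on edges and $0$ on non-edges. The maximum weight of a $b$-batch is $\binom b2$ exactly when such a clique exists.
\end{proof}

\section{Related work}\label{sec:related}

\noindent\textbf{Progressive ER with an oracle.}
The largest-first strategy for pairwise queries is due to Firmani, Saha, and Srivastava~\cite{firmani}. The batched model, the gain graph, and the statement of Theorem~\ref{th:main} are due to Balzotti et al.~\cite{balzotti}. The merges made by one batch can also be made by $b-1$ pairwise queries, so the inequality of Lemma~\ref{lem:bound} can be deduced from the pairwise optimum. Our contribution is its direct proof, which includes the pairwise case because~\eqref{eq:sizes} always holds for $b=2$.

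\noindent\textbf{Majorization and scheduling.}
The standard tool for comparing sums such as $\sum_C\binom{|C|}{2}$ is majorization: one sorts the sizes, compares all prefix sums, and applies Karamata's inequality (see, e.g.,~\cite{kadelburg}). Lemma~\ref{lem:bound} does without these steps. Its distinctness argument is the observation behind McNaughton's wrap-around rule for preemptive scheduling~\cite{mcnaughton}, where a job that is no longer than the time horizon can be continued on the next machine without overlapping itself. We are not aware of an earlier use of this observation for counting matches.

\noindent\textbf{Other work on batch queries.}
Chakrabarty, Dudeja, and Saulpic~\cite{chakrabarty} bound the numbers of queries and rounds needed to learn a whole partition, including with subset queries of bounded size. CohesER~\cite{coheser} builds batches greedily for a large language model acting as the oracle. In both works the partition is unknown to the algorithm, whereas Theorem~\ref{th:main} describes the best progress attainable when it is known.

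\section{Conclusions}\label{sec:conclusions}

We proved that the greedy sequence of~\cite{balzotti} is optimal at every budget when all entity sizes are $1$ modulo $b-1$, by comparing it and all its competitors with the prefix sums of one list. Under this condition, Equation~\eqref{eq:value} gives the optimal number of matches explicitly. For other entity sizes, the same prefix sums remain an upper bound on the progress of any algorithm, although they need not be attained.

\end{document}
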